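# SkFW: TRADING SPARSITY FOR SQUARE-ROOT COMMUNICATION IN DISTRIBUTED SMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how many bits $T$ agents with arbitrary smooth convex losses must exchange to match the best point of an $\ell_1$-ball in $\mathbb R^n$ to a given accuracy. Let $k$ be the order of the number of Frank-Wolfe iterations needed for that accuracy. We assume that $k$ lies between a large constant and $n$, and that the agents share random bits. The output may exceed the radius of the ball by a factor $R\gtrsim\sqrt{\log n}$ and may have $R^2k$ non-zeros. On a star network, the answer is $n/R^2+\sqrt{nk}$ bits per link, unless $T$ is so large that sampling agents is cheaper. Communication thus falls in inverse proportion to the number of non-zeros until it reaches a floor of order $\sqrt{nk}$. The upper bound comes from a sketched Frank-Wolfe (SkFW) algorithm that runs on any connected network. The lower bound holds for all interactive protocols, already for the LASSO. For the squared loss and a fixed number of agents, even nonlinear predictors cannot go below the floor.

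***Index Terms*—** distributed optimization, Frank-Wolfe algorithm, LASSO, communication complexity, sketching

## 1. INTRODUCTION

We study a network of $T$ agents that wish to solve

$$F^\star:=\min_{\theta\in\mathcal C}F(\theta),\qquad F:=\frac1T\sum_{s=1}^Tf_s,\qquad \mathcal C:=\{\theta\in\mathbb R^n:\|\theta\|_1\le r\},\tag{1}$$

where the smooth convex loss $f_s$ is known only to agent $s$. The main example is the distributed LASSO, $f_s(\theta)=\frac1{2N_s}\|\mathbf y_s-A_s\theta\|_2^2$, where $A_s$ has $N_s$ rows and entries in $[-1,1]$. The columns may be arbitrarily correlated, and different agents may hold unrelated data.

Problem (1) has short approximate solutions. If $L$ is the smoothness constant in the $\ell_1$ norm, the Frank-Wolfe (FW) algorithm [3] reaches accuracy $\varepsilon$ with $\mathcal O(k)$ non-zeros, where

$$k:=Lr^2/\varepsilon.\tag{2}$$

Lafond, Wai and Moulines [1] proposed to exploit this structure so that agents never exchange $n$-dimensional vectors. Their messages are short, but their gradient error bounds carry a factor $n$ divided by the number of transmitted coordinates. The guaranteed total cost is therefore not sublinear in $n$. This leaves open how far the total communication can be reduced.

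The answer depends on how sparse the output must be. In sparse learning the ball $\mathcal C$ mainly serves as a benchmark, and it is natural to accept any sparse point whose loss is as small [4]. We therefore allow the output to have norm $Rr$ and $R^2k$ non-zeros. For $R\gtrsim\sqrt{\log n}$ and $1\ll k\le n$, with shared random bits, we show that

$$\frac n{R^2}+\sqrt{nk}$$

bits per link are sufficient, up to logarithmic factors. They are also necessary, except when it is cheaper to contact only a sample of the agents.

In particular, at fixed accuracy every distributed LASSO with bounded data can be matched using $\tilde{\mathcal O}(\sqrt n)$ bits per link. For two agents, an output inside $\mathcal C$ can require nearly $n$ bits, and no relaxation of the output brings the cost below order $\sqrt n$. We also obtain a *feasible* solution at square-root cost when $F$ is strongly convex with a sparse minimizer in the interior of $\mathcal C$, which is the fast-rate setting of [1].

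### 1.1. Relation to Prior Work

Distributed FW methods are developed in [1, 2], and in [5] for data partitioned by atoms. Lower bounds linear in $n$ are known for sparse estimation when each agent has few samples [6–9]. They concern the total over many agents and do not rule out a sublinear cost per link. Sublinear costs have been obtained for identically distributed data with $\ell_q$-bounded gradients, $q<\infty$ [9], and under statistical models with a strong enough signal [10, 11]. To our knowledge, no sublinear bound was known for arbitrary heterogeneous data with bounded entries. A gap between the communication costs of proper and improper learning was shown for parity functions in [12].

The closest algorithms are the directional-derivative methods of [13, 14], which build on linear coupling [15]. They use $\tilde{\mathcal O}(\sqrt{nL_2r^2/\varepsilon})$ directional derivatives, where $L_2$ is the Euclidean smoothness constant. For the LASSO, $L_2$ can equal $nL$, and this bound becomes $n\sqrt k$. We borrow their idea of paying for the variance of an $\ell_1$ mirror step with the progress of a descent step. Our method depends only on $L$, and it controls both the sparsity and the norm of its iterates. Locating a coordinate by a sketch and then reading its value is used in [16].

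Our lower bound uses the cut-and-paste identity and the common-mask idea of [17], a sum over coordinates as in [8], and the comparison of Fisher information with mutual information in [18]. The new point is that the noise which hides a sparse solution also creates dense solutions. We bound the cost of finding either kind and balance the two bounds.

## 2. COMMUNICATION MODEL AND MAIN RESULT

We write $[x]_j$ for the $j$th entry of $x$, $e_j$ for the $j$th basis vector, and $\theta^\star$ for a minimizer of (1). Logarithms are natural unless a base is shown. The notations $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of $\log(nTG)$, with $G$ defined next.

**Assumption 1** *Each $f_s$ is convex and differentiable on $\mathbb R^n$. For known constants $L>0$ and $G\ge1$, and all $\theta,\theta'$,*

$$\|\nabla f_s(\theta)-\nabla f_s(\theta')\|_\infty\le L\|\theta-\theta'\|_1,\qquad\|\nabla f_s(0)\|_\infty\le GLr.$$

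The LASSO satisfies this with $L=1$ when $\|\mathbf y_s\|_\infty\le Gr$.

In the *star network*, each agent is linked to a hub that holds no data and produces the output $\hat\theta$. All nodes share random bits. The next speaker is determined by these bits and by earlier messages, so silence carries no information. The cost of a protocol is the worst-case total number of bits sent.

For $1\le R\le\infty$, let $\mathsf B(R)$ be the least cost of a protocol that, on every instance satisfying Assumption 1, achieves with probability at least $2/3$

$$F(\hat\theta)\le F^\star+\varepsilon,\qquad\|\hat\theta\|_1\le Rr,\qquad\|\hat\theta\|_0\le R^2k.\tag{3}$$

**Theorem 1** *There are absolute constants $c_0,k_0$ such that, for $T\ge2$, $k_0\le k\le n$ and $c_0\sqrt{\log n}\le R\le\infty$,*

$$\mathsf B(R)=\tilde\Theta\Big(\min\Big\{T\Big(\frac n{R^2}+\sqrt{nk}\Big),\ nG^2k^2\Big\}\Big).\tag{4}$$

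*On any connected network, (3) can be achieved with $\tilde{\mathcal O}(n/R^2+\sqrt{nk})$ bits per link. The lower bound in (4) holds for all $R\ge1$ and for LASSO instances. It holds even if every bit is broadcast for free and only one of the two restrictions on $\hat\theta$ in (3) is imposed.*

Suppose that the first term in (4) is the smaller one, as it is when $T$ is bounded. Let $p=R^2k$ be the permitted sparsity. For $k\log n\lesssim p\le\sqrt{nk}$, the theorem then says

$$(\text{bits per link})\times p=\tilde\Theta(nk).$$

Allowing more than $\sqrt{nk}$ non-zeros gives no further saving.

Section 3 proves the upper bounds and Section 4 the lower bound. After rescaling $\theta$ and $F$, we take $L=r=1$, so that $\varepsilon=1/k$.

## 3. SKETCHED FRANK-WOLFE ALGORITHM

The algorithm rests on a dichotomy. If the gradient has small Euclidean norm, a short random sketch estimates all its coordinates well enough for an FW step. If the norm is large, it is cheap to find a coordinate along which $F$ decreases substantially. The second kind of step may leave $\mathcal C$, and $R$ limits how much of it we use.

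We first describe the only communication routine needed. Suppose that all nodes know a point $x$. Each agent rounds $\nabla f_s(x)$ to the grid $\nu\mathbb Z^n$. Let $g$ be the average of the rounded vectors, so that $\|g-\nabla F(x)\|_\infty\le\nu$. For a common vector $u\in\{0,\pm1\}^n$, the nodes compute $\langle g,u\rangle$ exactly by adding integers up a spanning tree and sending the sum back down. We call this a *measurement*. It costs $\mathcal O(\log(nT(G+\|x\|_1)/\nu))$ bits per link when $\nu\le1$.

**Lemma 1** *Let $n\ge2$ and $\ell\ge\log(2n)$. With $\mathcal O(\ell^4)$ measurements one can find an index $i$ such that $\|g\|_2^2\le4n[g]_i^2$ with probability at least $1-e^{-\ell}$.*

*Proof.* Pad $g$ with zeros to length $2^J<2n$, and set $\gamma=1/(2J)$. The mean square of $M$ random sign measurements supported on a block estimates the squared norm of that block within a factor $1\pm\gamma$, except with probability $2e^{-M\gamma^2/12}$ [19]. Take $M=\lceil48J^2(\ell+\log 4J)\rceil$.

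Bisect $J$ times, each time keeping the half with the larger estimate. All $2J$ estimates are accurate with probability at least $1-e^{-\ell}$. In that case each step retains at least a fraction $(1-\gamma)/2$ of the squared norm. Finally, $((1-\gamma)/2)^J\ge1/(4n)$. **Q.E.D.**

Fix a number of iterations $K$, a failure probability $\Delta$, a number $\ell\ge\max\{4,\log(4nK/\Delta)\}$ and a finite $R\ge128\sqrt\ell$. Set

$$\rho=\frac{R^2}{2^{14}\ell}\ge1,\qquad\eta=\frac1{256\rho},\qquad b_t=\Big\lceil\frac{n\ell}{\rho t}\Big\rceil,\qquad\nu=\frac1{K^2}.$$

Starting from $\theta_0=0$ and $Q_0=0$, all nodes carry out the following steps for $t=1,2,\dots$

**SkFW Algorithm:**

1. Let $x_t=(1-1/t)\theta_{t-1}$, and let $g_t$ be the rounded gradient at $x_t$. Draw a vertex $a_t\in\{\pm e_1,\dots,\pm e_n\}$, choosing $a$ with probability proportional to $\exp(-\eta\sum_{\tau<t}\langle\hat g_\tau,a\rangle)$.
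2. Draw independent uniform vectors $u_1,\dots,u_{b_t}\in\{\pm1\}^n$, and form the sketch $\hat g_t=b_t^{-1}\sum_i\langle g_t,u_i\rangle u_i$.
3. Measure two entries of $g_t$: the one where $|\hat g_t|$ is largest, and the one given by Lemma 1. Let $j_t$ be the index of the larger in magnitude, and let $d_t=|[g_t]_{j_t}|$.
4. With $\lambda_t=\min\{d_t,R/\sqrt t\}$, set
$$\theta_t=x_t+\frac{a_t}t-\frac{\lambda_t}2\,\mathrm{sign}([g_t]_{j_t})\,e_{j_t},\qquad Q_t=Q_{t-1}+td_t^2.$$
5. If $Q_t\ge R^2$ or $t=K$, stop and output $\hat\theta=\theta_t$.

The sketches become shorter as $t$ grows. Write $\bar a_t$ for the mean of $a_t$ given the previous iterations. We use the standard regret bound for exponential weights [20].

**Fact 1** *For any $\eta>0$, any sequence $\hat g_1,\hat g_2,\dots$ and any $\theta\in\mathcal C$,*

$$\sum_{\tau\le t}\langle\hat g_\tau,\bar a_\tau-\theta\rangle\le\frac{\log(2n)}\eta+\frac\eta2\sum_{\tau\le t}\|\hat g_\tau\|_\infty^2.$$

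**Proposition 1** *Under Assumption 1, SkFW uses $\mathcal O(n\ell^3/R^2+K\ell^4)$ measurements. Its iterates always satisfy $\|\theta_t\|_0\le2t$ and $\|\theta_t\|_1\le R$. With probability at least $1-\Delta$,*

$$F(\hat\theta)-F^\star\le\frac{R^2}{16K}.$$

*Proof.* The count follows from Lemma 1 and $\sum_{t\le K}b_t\le K+n\ell^2/\rho$. Each iteration adds at most two non-zeros. Unrolling Step 4 gives

$$t\theta_t=\sum_{\tau\le t}a_\tau-\frac12\sum_{\tau\le t}\tau\lambda_\tau\,\mathrm{sign}([g_\tau]_{j_\tau})\,e_{j_\tau}.$$

The stopping rule ensures $\sum_{\tau\le t}\tau\lambda_\tau^2\le Q_{t-1}+R^2\le2R^2$. Since $\sum_{\tau\le t}\tau\le t^2$, the Cauchy-Schwarz inequality gives $\|\theta_t\|_1\le1+R/\sqrt2\le R$.

*Sketch error.* Call a variable $Z$ sub-Gaussian with proxy $V$ if $\mathbb Ee^{\alpha Z}\le e^{\alpha^2V/2}$ for all real $\alpha$. Condition on the previous iterations, which determine $g_t$. For each $j$,

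$$[\hat g_t-g_t]_j=\frac1{b_t}\sum_{i\le b_t}\sum_{l\ne j}[g_t]_l[u_i]_l[u_i]_j.$$

The products $[u_i]_l[u_i]_j$ in this sum are independent uniform signs. The sum is therefore sub-Gaussian with proxy $V_t:=\|g_t\|_2^2/b_t$. By a union bound and Lemma 1, except with probability $(2n+1)Ke^{-\ell}$, every iteration satisfies

$$V_t\le4\rho td_t^2/\ell,\qquad\|\hat g_t-g_t\|_\infty^2\le2\ell V_t\le8\rho td_t^2.$$

Step 3 ensures $\|\hat g_t\|_\infty\le d_t+\|\hat g_t-g_t\|_\infty$. As $\rho t\ge1$ and $\ell\ge4$, we obtain

$$\|\hat g_t\|_\infty^2\le15\rho td_t^2,\qquad\|g_t\|_\infty^2\le45\rho td_t^2,\qquad4V_t\le4\rho td_t^2.\tag{5}$$

*Regret.* We have $\langle g_t,a_t-\theta^\star\rangle=\langle\hat g_t,\bar a_t-\theta^\star\rangle+Z_t$, where

$$Z_t=\langle g_t,a_t-\bar a_t\rangle+\langle g_t-\hat g_t,\bar a_t-\theta^\star\rangle.$$

Given the past, the two terms of $Z_t$ are independent. The first has proxy $\|g_t\|_\infty^2$ by Hoeffding's lemma. The second is a fixed convex combination of the variables $\pm2[\hat g_t-g_t]_j$, so it has proxy $4V_t$ by Jensen's inequality. The maximal inequality for non-negative supermartingales now shows that, except with probability $e^{-\ell}$,

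$$\sum_{\tau\le t}Z_\tau\le\frac\ell\eta+\frac\eta2\sum_{\tau\le t}\big(\|g_\tau\|_\infty^2+4V_\tau\big)\quad\text{for all }t.$$

The total failure probability is at most $4nKe^{-\ell}\le\Delta$, and we exclude these failures from now on. Adding Fact 1 and using (5),

$$\sum_{\tau\le t}\langle g_\tau,a_\tau-\theta^\star\rangle\le\frac{2\ell}\eta+32\eta\rho Q_t=\frac{R^2}{32}+\frac{Q_t}8.\tag{6}$$

*Descent.* Let $E_t=t(F(\theta_t)-F^\star)$. Convexity and $tx_t=(t-1)\theta_{t-1}$ give

$$t(F(x_t)-F^\star)-E_{t-1}\le\langle\nabla F(x_t),(t-1)(x_t-\theta_{t-1})+x_t-\theta^\star\rangle=-\langle\nabla F(x_t),\theta^\star\rangle.$$

Smoothness and $\|\theta_t-x_t\|_1\le1/t+\lambda_t/2$ give

$$t(F(\theta_t)-F(x_t))\le t\langle\nabla F(x_t),\theta_t-x_t\rangle+1/t+t\lambda_t^2/4.$$

Add these two bounds, replace $\nabla F(x_t)$ by $g_t$, and use $\lambda_t\le d_t$. This yields

$$E_t-E_{t-1}\le\langle g_t,a_t-\theta^\star\rangle-\frac{t\lambda_td_t}4+\Big[\frac1t+\nu(2+R\sqrt t)\Big].\tag{7}$$

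The bracketed terms sum to at most $\ell+2+R\le R^2/32$.

Now let $t$ be the last iteration. By the stopping rule, $\lambda_\tau=d_\tau$ for every $\tau<t$. If also $\lambda_t=d_t$, then summing (7) and using (6) gives

$$E_t\le R^2/16-Q_t/8.$$

This proves the claim if $t=K$. If $t<K$, then $Q_t\ge R^2$, so $E_t<0$.

If $\lambda_t<d_t$, then $\sqrt t\,d_t>R$. The first $t-1$ iterations, together with all the brackets, contribute at most $R^2/16$. By (5), the remaining terms of the last iteration contribute at most

$$2\|g_t\|_\infty-R\sqrt t\,d_t/4\le\sqrt t\,d_t\,(14\sqrt\rho-R/4)\le-R^2/8.$$

Again $E_t<0$. **Q.E.D.**

### 3.1. Communication Cost

*Proof of the upper bounds in Theorem 1.* Take $\Delta=1/3$, and let $\ell$ be a large enough constant multiple of $\log n$. Choose $c_0$ so that $c_0\sqrt{\log n}\ge128\sqrt\ell$. Run SkFW with $R$ replaced by

$$R'=\min\big\{R,\ \max\{128\sqrt\ell,(n/k)^{1/4}\}\big\},$$

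and with $K=\lceil R'^2k/16\rceil$. Since $K=\mathcal O(n\ell)$, this choice of $\ell$ is admissible. Proposition 1 gives (3) at a cost per link of

$$\tilde{\mathcal O}(n/R'^2+R'^2k)=\tilde{\mathcal O}(n/R^2+\sqrt{nk}).$$

The second term in (4) comes from stochastic mirror descent [21]. At each iteration the hub sends $\bar a_t$ to one uniformly random agent, and uses that agent's gradient as $\hat g_t$. With $\tilde{\mathcal O}(n)$ bits, both vectors can be rounded so that $\|\hat g_t\|_\infty\le3G$ and the bias is at most $\varepsilon/24$ in the $\ell_\infty$ norm. By Fact 1 with a suitable $\eta$, after $\mathcal O(G^2k^2\log n)$ iterations the average $\bar\theta$ of the $\bar a_t$ satisfies $\mathbb EF(\bar\theta)-F^\star\le\varepsilon/6$.

The hub outputs the average of $M=\lceil12k\rceil$ independent random vertices with mean $\bar\theta$, as in Maurey's argument. Each vertex contributes a centered increment of $\ell_1$ norm at most $2/M$. By smoothness, the expected loss grows by at most $2/M\le\varepsilon/6$ in total. The output lies in $\mathcal C$, so Markov's inequality gives (3). **Q.E.D.**

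Under the assumptions that give the fast rate in [1], the output need not be relaxed. The next statement uses the original scale of $L$ and $r$.

**Corollary 1** *In addition to Assumption 1, let $F$ be $\mu$-strongly convex in $\|\cdot\|_2$, and let $\theta^\star$ be $p$-sparse and interior to $\mathcal C$. Suppose that $p$ and $\mu$ are known and that $pL/\mu\le n$. For $0<\zeta<r-\|\theta^\star\|_1$, the agents of any connected network can find, with probability at least $2/3$, a $p$-sparse $\hat\theta\in\mathcal C$ with $\|\hat\theta-\theta^\star\|_1\le\zeta$. The cost is $\tilde{\mathcal O}(\sqrt{npL/\mu})$ bits per link, where powers of $\log(2r/\zeta)$ are also hidden.*

*Proof.* An interior minimizer is a global minimizer. Suppose that $\|\theta-\theta^\star\|_1\le r'$, as holds initially with $\theta=0$ and $r'=r$. Run SkFW on the ball of radius $r'$ around $\theta$, with accuracy $\mu r'^2/(64p)$, tuned as above for $R=\infty$. Here $k=64pL/\mu\le64n$, so the cost is $\tilde{\mathcal O}(\sqrt{npL/\mu})$.

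By strong convexity, the result is within $r'/\sqrt{32p}$ of $\theta^\star$ in the Euclidean norm. Keeping its $p$ largest entries in magnitude at most doubles this distance. The difference from $\theta^\star$ is then $2p$-sparse, so its $\ell_1$ norm is at most $r'/2$. Repeat $\lceil\log_2(r/\zeta)\rceil$ times, dividing the failure probability among the runs. **Q.E.D.**

## 4. LOWER BOUND FOR ARBITRARY PROTOCOLS

We now let every bit be seen by all nodes, and let the output be any function of the transcript $\Pi$ and the random bits.

**Proposition 2** *There are absolute constants $c,k_0>0$ with the following property. Let $T\ge2$, $k_0\le k\le n$ and $1\le R\le\infty$. Suppose that, on every LASSO instance with entries bounded by $1$ and labels bounded by $G$, a protocol achieves with probability at least $2/3$ the first condition in (3) and at least one of the other two. Then its cost exceeds*

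$$B:=c\,\min\Big\{T\sqrt{nk}+\frac{Tn}{R^2\log n},\ \frac{nG^2k^2}{\log(nT)}\Big\}.\tag{8}$$

We prove this for even $T$ and accuracy $2\varepsilon$. Odd $T$ follows by giving one agent the zero loss.

Set $h=8/k$ and $q=1/(nh)\le1/8$. Draw $m,v\in\mathbb R^n$, independently for each coordinate $j$, as follows.

- *Signal coordinate* — With probability $q$, set $m_j=0$ and let $v_j$ be a uniform sign.
- *Masked coordinate* — Otherwise, set $v_j=0$ and let $m_j$ be uniform on $[-h,h]$.

Fix signs $y_s$, equal to $+1$ for half of the agents and $-1$ for the rest. Let $w_1,\dots,w_T$ be independent standard Gaussian vectors, and let $\sigma>0$. Agent $s$ receives

$$z_s=m+y_shv+\sigma w_s,\qquad f_s(\theta)=\frac12\Big(\frac{\langle z_s,\theta\rangle}G-y_sG\Big)^2+\frac{\|\theta\|_2^2}8.\tag{9}$$

Call $z_s$ *valid* if $\|z_s\|_\infty\le G/2$. In that case $f_s$ is an admissible LASSO loss. To see this, take $n$ non-constant columns of a Sylvester-Hadamard matrix. Its rows $\xi_i\in\{\pm1\}^n$ have mean zero and second moment matrix $I$. The examples $z_s/G+\xi_i/2$, all with label $y_sG$, give (9). An agent whose vector is not valid runs the protocol with the zero loss instead.

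Let $\bar w=T^{-1/2}\sum_sy_sw_s$, which is standard Gaussian, and let $\bar g=hv+\sigma\bar w/\sqrt T$. The mask cancels in the linear term of $F$, so

$$F(0)-F(\theta)=\langle\bar g,\theta\rangle-\frac{\|\theta\|_2^2}8-\frac1{2TG^2}\sum_s\langle z_s,\theta\rangle^2.\tag{10}$$

**Lemma 2** *There is an absolute constant $c_1>0$ such that the following holds when $h\le c_1$ and*

$$\sigma^2\le c_1\min\{Th,\ G^2/\log(nT)\}.\tag{11}$$

*With probability at least $0.9$, all $z_s$ are valid and $F(0)-F^\star\ge h/2$.*

*Proof.* Since $h\le G/4$, validity fails with probability at most $2nTe^{-G^2/(32\sigma^2)}$. The number $N=\|v\|_0$ has mean $1/h$. By Chebyshev's inequality, $N\ge1/(2h)$ except with probability $4h$. Given such a $v$, evaluate (10) at $v/N\in\mathcal C$. As $\langle m,v\rangle=0$, the value is

$$h-\frac1{8N}+\frac{\sigma\langle\bar w,v\rangle}{N\sqrt T}-\frac1{2TG^2}\sum_s\Big(y_sh+\frac{\sigma\langle w_s,v\rangle}N\Big)^2.$$

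The first two terms total at least $3h/4$. The last two have total expected magnitude at most

$$\sqrt{2h\sigma^2/T}+h^2/2+h\sigma^2/G^2\le h(\sqrt{2c_1}+2c_1).$$

For small $c_1$, Markov's inequality at level $h/4$ completes the proof. **Q.E.D.**

A good output must therefore correlate with the signal $v$ or with the noise $\bar w$. We bound both correlations using the following consequences of the variational formula for relative entropy [22].

**Fact 2** *Suppose that, under a law $P_0$, the vector $U$ has independent centered coordinates that are sub-Gaussian with proxy $1$. For every law $P$ and every $\|\psi\|_2\le1$,*

$$\|\mathbb E_PU\|_2^2\le2\,\mathrm{KL}(P\|P_0),\qquad\mathbb E_P\langle U,\psi\rangle^2\le2+4\,\mathrm{KL}(P\|P_0).$$

The second bound uses $\mathbb E_{P_0}e^{\langle U,\psi\rangle^2/4}\le\sqrt2$.

Let $D=(m,|v|)$, where $|v|$ is taken entrywise. Given $D$, the non-zero entries of $v$ are independent uniform signs.

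**Lemma 3** *For a deterministic protocol with at most $B$ bits, and any $\psi=\psi(\Pi)$ with $\|\psi\|_2\le1$,*

$$\mathbb E\langle\bar w,\psi\rangle^2\le2+\frac{6B}T,\qquad I(v;\Pi\mid D)\le\frac{4hB}{n\sigma^2}.\tag{12}$$

*Proof.* The inputs that produce a given transcript form a product set, with one factor per agent. Hence the $w_s$ remain independent given $(\Pi,m,v)$. Let $\beta_s=\mathbb E[w_s\mid\Pi,m,v]$ and $I_s=I(w_s;\Pi\mid m,v)$. Since the $w_s$ are independent given $(m,v)$, we have $\sum_sI_s\le H(\Pi)\le B$.

For $s\ne s'$, conditional independence gives $\mathbb E\langle\beta_s,\beta_{s'}\rangle=\mathbb E\langle w_s,w_{s'}\rangle=0$. Thus, for any fixed choice of signs, Fact 2 yields

$$\mathbb E\Big\|\sum_s\pm\beta_s\Big\|_2^2=\sum_s\mathbb E\|\beta_s\|_2^2\le2B.\tag{13}$$

Split the second moment of $\langle\bar w,\psi\rangle$ given $(\Pi,m,v)$ into its squared mean and its variance. By (13) and Fact 2,

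$$\mathbb E\langle\bar w,\psi\rangle^2\le\frac{2B}T+\frac1T\sum_s(2+4I_s)\le2+\frac{6B}T.$$

For the second claim, fix $j$ and condition on all the other coordinates $(m_{-j},v_{-j})$. Let $P_{\alpha,\alpha'}$ be the law of $\Pi$ when $[z_s]_j$ has mean $\alpha$ for the agents with $y_s=1$, and mean $\alpha'$ for the others. Write $\mathsf H^2(P,P')=\sum_\pi(\sqrt{P(\pi)}-\sqrt{P'(\pi)})^2$.

By the product structure, $P_{\alpha,\alpha'}(\pi)$ is a function of $\alpha$ times a function of $\alpha'$. This gives the cut-and-paste identity

$$\mathsf H^2(P_{h,-h},P_{-h,h})=\mathsf H^2(P_{h,h},P_{-h,-h}).\tag{14}$$

The left side compares the two signs of a signal coordinate. The right side compares the two ends of the range of a masked coordinate.

Each function $u\mapsto P_{u,u}(\pi)$ is either identically zero, or positive and smooth. Differentiating the Gaussian densities gives

$$\partial_u\log P_{u,u}(\pi)=\sigma^{-1}\sum_s[\beta_s]_j,$$

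where $\beta_s$ is evaluated at $\Pi=\pi$, $m_j=u$ and $v_j=0$. By Cauchy-Schwarz, the right side of (14) is at most

$$2h\int_{-h}^h\sum_\pi\Big(\partial_u\sqrt{P_{u,u}(\pi)}\Big)^2du=\frac{h^2}{\sigma^2}\,\mathbb E\Big[\Big(\sum_s[\beta_s]_j\Big)^2\ \Big|\ v_j=0,m_{-j},v_{-j}\Big].$$

Here we used that $m_j$ is uniform on $[-h,h]$ when $v_j=0$.

If a uniform sign selects between two laws $P$ and $P'$, its mutual information with the sample is at most $\sum_\pi\frac{(P-P')^2}{2(P+P')}\le\mathsf H^2(P,P')$. This follows by bounding relative entropy by the $\chi^2$ divergence. Coordinate $j$ is a signal with probability $q$ and is masked with probability $1-q$. Therefore

$$I(v_j;\Pi\mid D,v_{-j})\le\frac q{1-q}\,\frac{h^2}{\sigma^2}\,\mathbb E\Big(\sum_s[\beta_s]_j\Big)^2.$$

The $v_j$ are independent given $D$, so $I(v;\Pi\mid D)\le\sum_jI(v_j;\Pi\mid D,v_{-j})$. By (13), this sum is at most $4qh^2B/\sigma^2=4hB/(n\sigma^2)$. **Q.E.D.**

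*Proof of Proposition 2.* Suppose that the protocol uses at most $B$ bits, with $B$ given by (8). Choose

$$\sigma^2=\frac{2^{12}h^2B}n=\frac{2^{18}B}{nk^2}.\tag{15}$$

Then $\sigma^2\le2^{18}cG^2/\log(nT)$ and $\sigma^2/(Th)=2^{15}B/(Tnk)\le2^{16}c$. So Lemma 2 applies if $c$ is small and $k_0$ is large. Since $2\varepsilon=h/4$, with probability at least $1/2$ the output obeys one of the two restrictions and satisfies

$$F(0)-F(\hat\theta)\ge h/4.\tag{16}$$

Fix the random bits so that this remains true.

Let $\psi=\hat\theta/\max\{\|\hat\theta\|_2,\sqrt h\}$ if $\hat\theta$ obeys a restriction, and let $\psi=0$ otherwise. Then $\|\psi\|_2\le1$, and either restriction gives $\|\psi\|_1\le R\sqrt k$.

By (10), inequality (16) implies $\langle\bar g,\hat\theta\rangle\ge h/4+\|\hat\theta\|_2^2/8$. Hence $\langle\bar g,\psi\rangle\ge\sqrt h/4$ with probability at least $1/2$. It follows that

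$$\frac h{32}\le\mathbb E\langle\bar g,\psi\rangle^2\le2h^2\,\mathbb E\langle v,\psi\rangle^2+\frac{2\sigma^2}T\,S,\qquad S:=\mathbb E\langle\bar w,\psi\rangle^2.$$

Fact 2, applied given $(D,\Pi)$, yields $\mathbb E\langle v,\psi\rangle^2\le2+4I(v;\Pi\mid D)$. Substitute (12) and (15), and divide by $2h$:

$$\frac1{64}\le2h+\frac1{256}+\frac{2^{15}BS}{Tnk}.\tag{17}$$

We have two bounds on $S$. Lemma 3 gives $S\le2+6B/T$. Also,

$$S\le R^2k\,\mathbb E\|\bar w\|_\infty^2\le4R^2k\log(2n).$$

By (8), either $B\le2cT\sqrt{nk}$ or $B\le2cTn/(R^2\log n)$. Use the first bound on $S$ in the first case and the second bound in the second. In both cases $BS\le28cTnk$. This contradicts (17) for small $c$ and large $k_0$. **Q.E.D.**

This completes the proof of Theorem 1. The losses (9) are $1/4$-strongly convex, so strong convexity alone does not give the conclusion of Corollary 1 that a feasible solution can be found at square-root cost.

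### 4.1. Nonlinear Predictors

One may hope to go below $\sqrt{nk}$ by giving up linear models altogether. Suppose that agent $s$ knows a distribution of examples $(X,Y)$ with $|Y|\le1$ and $\mathbb E_s[X]_j^2\le1$ for all $j$. For a measurable predictor $\phi:\mathbb R^n\to\mathbb R$, define

$$F(\phi)=\frac1{2T}\sum_s\mathbb E_s(\phi(X)-Y)^2.$$

On linear predictors this is an instance of (1) with $L=G=r=1$, so SkFW matches $F^\star$ with $\tilde{\mathcal O}(T\sqrt{nk})$ bits. For fixed $T$, this is nearly optimal among all predictors.

**Theorem 2** *There are absolute constants $c,k_0>0$ with the following property. Let $k_0\le k\le n$ and $2\le T\le n/\log^2n$. Suppose that, for all such distributions, a protocol outputs a predictor with $F(\phi)\le F^\star+1/k$ with probability at least $2/3$. Then its cost exceeds $c\sqrt{Tnk}$.*

We need a known contraction property of Gaussian noise. Its short proof follows the localization argument of [24].

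**Fact 3** *Let $U$ be a standard Gaussian vector or a vector of independent uniform signs. Let $W$ take finitely many values, and let $\xi$ be standard Gaussian and independent of $(U,W)$. Then $I(W;aU+\xi)\le a^2I(W;U)$ for $a\ge0$.*

*Proof.* Put $U_t=\sqrt t\,U+\xi$, so that $I(W;U_t)=I(U;U_t)-I(U;U_t\mid W)$. The identity $\frac d{dt}I(U;U_t)=\frac12\mathbb E\|U-\mathbb E[U\mid U_t]\|_2^2$ of [23], applied to both terms, gives

$$\frac d{dt}I(W;U_t)=\frac12\,\mathbb E\big\|\mathbb E[U\mid U_t,W]-\mathbb E[U\mid U_t]\big\|_2^2.$$

Given $U_t$, the centered coordinates of $U$ are independent and have proxy $1$. By Fact 2, the derivative is at most $I(W;U\mid U_t)\le I(W;U)$. Integrate over $[0,a^2]$. **Q.E.D.**

*Proof of Theorem 2.* Again take $T$ even and accuracy $2/k$. If $T$ is odd, the extra agent is given $X=0$ and $Y=0$. Suppose that the cost is at most $B=c\sqrt{Tnk}$, and define $\sigma$ by (15). The bound on $T$ ensures (11) for small $c$.

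Give agent $s$ the distribution $X_s=z_s+\xi/2$, $Y=y_s$, where $\xi$ is standard Gaussian. It is admissible when $z_s$ is valid, and its loss on linear predictors is (9) with $G=1$. By Lemma 2, we can fix the random bits so that the event $F(0)-F(\phi)\ge h/4$ has probability at least $1/2$. Let $Z$ be its indicator, and put $W=(\Pi,Z)$.

Draw a fresh example $(X,Y)$ from a uniformly random agent $s$. The quantity $Z\phi(X)$ is a function of $(X,W)$. Completing the square and applying Pinsker's inequality gives

$$\frac h8\le\mathbb E\Big[Z\Big(Y\phi(X)-\frac{\phi(X)^2}2\Big)\Big]\le\frac12\,\mathbb E\big(\mathbb E[Y\mid X,W,D]\big)^2\le I(Y;X,W,D).$$

By the symmetry of $v$, the label $Y$ is independent of $(X,D)$. Moreover, $Y$ is a function of $s$, and $s$ is independent of $(W,D)$. Hence

$$I(Y;X,W,D)=I(Y;W\mid X,D)\le I(s,X;W\mid D)=\frac1T\sum_sI(X_s;W\mid D).$$

With independent standard Gaussian vectors $\xi',\xi''$, we may write

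$$X_s=m+y_s\tilde v+\tilde w_s,\qquad\tilde v=hv+\xi'/\sqrt8,\qquad\tilde w_s=\sigma w_s+\xi''/\sqrt8.$$

The vector $\tilde w_s$ is independent of $(D,v,\tilde v)$. The chain rule and Fact 3 therefore give

$$I(X_s;W\mid D)\le I(\tilde v;W\mid D)+I(\tilde w_s;W\mid D,v)\le8h^2I(v;W\mid D)+8\sigma^2I(w_s;W\mid D,v).$$

Appending $Z$ to the transcript adds at most one bit. By Lemma 3, $I(v;W\mid D)\le1+4hB/(n\sigma^2)$. By independence of the $w_s$, we also have $\sum_sI(w_s;W\mid D,v)\le B+1$. Substituting (15) and dividing by $h$,

$$\frac18\le8h+\frac1{128}+\frac{2^{18}B(B+1)}{Tnk}.$$

This is false for small $c$ and large $k_0$. **Q.E.D.**

## 5. CONCLUSIONS

We have characterized, up to logarithmic factors, the communication needed to match the best point of an $\ell_1$-ball when $k_0\le k\le n$ and the radius may grow by a factor of at least order $\sqrt{\log n}$. The sparsest outputs are the most expensive to find. Denser outputs reduce the cost per link from about $n$ to about $\sqrt{nk}$, and a sketched FW method with one extra coordinate step attains the whole trade-off.

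We have not optimized the constants, the logarithmic factors or the number of rounds. For nonlinear predictors, our upper and lower bounds differ by a factor of about $\sqrt T$, and the correct dependence on the number of agents remains open.
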